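# A Short Proof of the Guarantee for Adversarially Trained Actor Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Cheng, Xie, Jiang and Agarwal (2022), which says that Adversarially Trained Actor Critic (ATAC) competes with every policy covered by the offline data. The proof treats the whole critic loss as one random payoff and applies Markov's inequality to its exponential. A telescoping sum and the completion of a square then finish the argument. The theorem keeps its full generality: infinite function classes, approximate realizability and completeness, Bellman-error coverage, and the off-support term, whose printed sign we correct. The same calculation gives a bound for every value of the pessimism hyperparameter, and it also proves robust policy improvement.

## 1 Introduction

Offline reinforcement learning (RL) must work with data that cover only part of the state-action space. ATAC (Cheng et al., 2022) handles this by training a no-regret actor against a pessimistic critic. With general function approximation, its output *1)* competes with any policy that the data cover, and *2)* is nearly as good as the behavior policy over a wide range of the hyperparameter $\beta$. The first property is the main theorem of that paper.

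The original proof is much longer than the algorithm suggests. It analyzes the two terms of the critic loss separately, constructs an auxiliary reward function, and refers to Xie et al. (2021) for four of its arguments. Later works obtain faster rates for related algorithms (Zhu et al., 2023; Nguyen-Tang & Arora, 2023; Ren & Xie, 2026), but they change the objective or the assumptions. Appendix A discusses them.

In this paper, we prove the theorem without a separate analysis of the Bellman error estimator. The critic loss is a supremum of sample means of a single payoff, and we bound the deviation of that payoff directly. This one step replaces five statistical estimates of the original proof and takes less than a page, including the covering argument. Beyond the definitions, we use only a union bound, the inequalities of Markov and Cauchy–Schwarz, and $e^x\le 1+x+x^2$ for $|x|\le1$.

## 2 Preliminaries

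**Markov Decision Process.** We use the setting of Cheng et al. (2022). The MDP $(\mathcal S,\mathcal A,\mathcal P,R,\gamma)$ starts at $s_0$ and has rewards in $[0,R_{\max}]$. Let $V_{\max}=R_{\max}/(1-\gamma)$. A policy $\pi$ has return $J(\pi)$ and normalized discounted occupancy $d^\pi$. We write $\mathbb E_\pi$ for expectation under $d^\pi$, so that $(1-\gamma)J(\pi)=\mathbb E_\pi[R]$. Set
$$f(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}[f(s,a)],\qquad (\mathcal T^\pi f)(s,a)=R(s,a)+\gamma\,\mathbb E_{s'|s,a}[f(s',\pi)].$$

**Offline RL.** The symbol $\mu$ denotes both the behavior policy and its occupancy. The dataset $\mathcal D$ holds $N$ independent tuples $(s,a,r,s')$ with $(s,a)\sim\mu$, $r=R(s,a)$ and $s'\sim\mathcal P(\cdot|s,a)$. We write $\mathbb E_{\mathcal D}$ for the sample mean, $\mathbb E_\mu$ for the population mean, and $\|f\|_{2,\nu}^2=\mathbb E_\nu[f^2]$.

**Function Approximation.** Policies come from a class $\Pi$, and critics from a class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[0,V_{\max}]$. As in Xie et al. (2021), the *admissible* distributions are $\mu$ and the occupancies of policies in $\Pi$.

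**Assumption 1** (Approximate Realizability). For each $\pi\in\Pi$, some $h\in\mathcal F$ satisfies $\|h-\mathcal T^\pi h\|_{2,\nu}^2\le\varepsilon_{\mathcal F}$ for all admissible $\nu$.

**Assumption 2** (Approximate Completeness). For each $\pi\in\Pi$ and $f\in\mathcal F$, some $g\in\mathcal F$ satisfies $\|g-\mathcal T^\pi f\|_{2,\mu}^2\le\varepsilon_{\mathcal F,\mathcal F}$.

Let $\mathcal N_{\mathcal F}$ be the size of a smallest $(V_{\max}/N)$-cover of $\mathcal F$ in the supremum norm. Let $\mathcal N_\Pi$ be the size of a smallest $(1/N)$-cover of $\Pi$ in the metric $\sup_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$. Covers are subsets of their classes. For a failure probability $\delta\in(0,1/2]$, put
$$d_{\mathcal F,\Pi}=\log\frac{\mathcal N_{\mathcal F}\mathcal N_\Pi}{\delta},\qquad \varepsilon_{\rm stat}=\frac{V_{\max}^2\,d_{\mathcal F,\Pi}}{N},\qquad \varepsilon=\varepsilon_{\mathcal F}+\varepsilon_{\rm stat}.$$

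## 3 A Single-Payoff Formulation of the Critic

Given $f$ and $\pi$, let $y=r+\gamma f(s',\pi)$, which lies in $[0,V_{\max}]$. The critic of ATAC minimizes $\mathcal L_{\mathcal D}+\beta\mathcal E_{\mathcal D}$, where
$$\begin{aligned}
\mathcal L_{\mathcal D}(f,\pi)&=\mathbb E_{\mathcal D}[f(s,\pi)-f(s,a)],\\
\mathcal E_{\mathcal D}(f,\pi)&=\mathbb E_{\mathcal D}[(f(s,a)-y)^2]-\inf_{g\in\mathcal F}\mathbb E_{\mathcal D}[(g(s,a)-y)^2].
\end{aligned}$$
Let $\mathcal L_\mu$ be the population version of $\mathcal L_{\mathcal D}$. We collect both terms in the payoff
$$\phi_{f,g,\pi}=f(s,\pi)-f(s,a)+\beta\big[(f(s,a)-y)^2-(g(s,a)-y)^2\big],$$
so that
$$\mathcal L_{\mathcal D}(f,\pi)+\beta\mathcal E_{\mathcal D}(f,\pi)=\sup_{g\in\mathcal F}\mathbb E_{\mathcal D}[\phi_{f,g,\pi}].\tag{1}$$
The bracket in the payoff equals $(f-g)(f+g-2y)$, and $\mathbb E[y\mid s,a]=(\mathcal T^\pi f)(s,a)$. Therefore
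$$\mathbb E_\mu[\phi_{f,g,\pi}]=\mathcal L_\mu(f,\pi)+\beta\big(\|f-\mathcal T^\pi f\|_{2,\mu}^2-\|g-\mathcal T^\pi f\|_{2,\mu}^2\big),\tag{2}$$
$$|\phi_{f,g,\pi}|\le V_{\max}\big(1+2\beta\,|f(s,a)-g(s,a)|\big).\tag{3}$$

## 4 Adversarially Trained Actor Critic

### 4.1 Algorithm

ATAC starts from the uniform policy $\pi_1$. In round $k=1,\dots,K$, it computes
$$f_k\in\arg\min_{f\in\mathcal F}\ \mathcal L_{\mathcal D}(f,\pi_k)+\beta\mathcal E_{\mathcal D}(f,\pi_k),$$
and a policy optimization oracle then returns $\pi_{k+1}$. All iterates lie in $\Pi$. The output $\bar\pi$ draws one of $\pi_1,\dots,\pi_K$ uniformly and follows it for the whole trajectory, so $J(\bar\pi)=\frac1K\sum_kJ(\pi_k)$. The regret of the oracle against $\pi$ is
$$\varepsilon_{\rm opt}^\pi=\frac1{1-\gamma}\sum_{k=1}^K\mathbb E_\pi[f_k(s,\pi)-f_k(s,\pi_k)].$$
A no-regret oracle guarantees $\varepsilon_{\rm opt}^\pi\le o(K)$ for $\pi\in\Pi$.

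### 4.2 Theoretical Guarantees

The coverage condition $\mathscr C(\nu;\mu,\mathcal F,\pi)\le C$ means that $\|f-\mathcal T^\pi f\|_{2,\nu}^2\le C\|f-\mathcal T^\pi f\|_{2,\mu}^2$ for all $f\in\mathcal F$. We write $d^\pi\setminus\nu$ for the positive part $(d^\pi-\nu)_+$, and $\langle d,f\rangle$ for the integral of $f$ against $d$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and fix $\beta>0$. With probability at least $1-\delta$, for every policy $\pi$, every $C\ge1$, and every distribution $\nu$ with $\max_k\mathscr C(\nu;\mu,\mathcal F,\pi_k)\le C$,*
$$J(\pi)-J(\bar\pi)\le\frac{\varepsilon_{\rm opt}^\pi}{K}+\frac{\Gamma_\beta}{1-\gamma}+\frac1{K(1-\gamma)}\sum_{k=1}^K\big\langle d^\pi\setminus\nu,\ \mathcal T^{\pi_k}f_k-f_k\big\rangle,$$
*where*
$$\Gamma_\beta=\min\{3V_{\max},\,4C/\beta\}+256\,\beta\varepsilon+4\sqrt{C\varepsilon_{\mathcal F,\mathcal F}}.$$
*In particular, the choice $\beta=\Theta(V_{\max}^{1/3}\varepsilon^{-2/3})$ gives*
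$$\Gamma_\beta=\mathcal O\Big(\sqrt C\,\big[(V_{\max}\varepsilon_{\mathcal F}+V_{\max}\varepsilon_{\rm stat})^{1/3}+\sqrt{\varepsilon_{\mathcal F,\mathcal F}}\,\big]\Big).\tag{4}$$

**Comparison with prior theoretical results.** Eq. (4) gives the general version of the main theorem of Cheng et al. (2022, Theorem 14), with the same $\beta$ and without its additional terms $\sqrt{C\varepsilon_{\mathcal F}}$ and $\sqrt{C\varepsilon_{\rm stat}}$. When both approximation errors vanish, (4) becomes $\mathcal O(V_{\max}\sqrt C\,(d_{\mathcal F,\Pi}/N)^{1/3})$, as in their Theorem 5. Their off-support term is printed with the opposite sign, and Appendix C shows that this sign must be corrected.

The choice $\beta=\sqrt{C/\varepsilon}$ gives $\Gamma_\beta=\mathcal O(\sqrt{C(\varepsilon+\varepsilon_{\mathcal F,\mathcal F})})$, which is a square-root rate for the unmodified algorithm. Nguyen-Tang & Arora (2023) and Ren & Xie (2026) obtained such rates earlier for related finite-horizon algorithms.

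**Robust policy improvement.** The second guarantee of Cheng et al. (2022, Proposition 6) follows from the same calculation, here with $\varepsilon_{\mathcal F}>0$ allowed.

**Proposition 4.** *Suppose Assumption 1 holds, and fix $\beta\ge0$. With probability at least $1-\delta$,*
$$J(\mu)-J(\bar\pi)\le\frac{\varepsilon_{\rm opt}^\mu}{K}+\mathcal O\Big(\frac{\sqrt\varepsilon+\beta\varepsilon}{1-\gamma}\Big).$$

**Proof sketch.** By (3), the second moment of the payoff is at most a constant plus a multiple of $\|f-g\|_{2,\mu}^2$. In an exponential moment bound at scale $1/\beta$, the second part only changes the coefficients of the two squares in (2). The constant part, which comes from the pessimism term, costs $\mathcal O(1/\beta)$. Distribution shift costs $C/\beta$ in any case, so the pessimism term needs no concentration bound of its own.

We then compare the loss of $f_k$ with that of the function in Assumption 1. This leaves a negative multiple of the squared Bellman error of $f_k$. The performance difference is linear in that error, so completing the square removes it. Appendix B gives the full proof.

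## 5 Discussion and Conclusion

Both guarantees of ATAC follow from one deviation bound for the payoff that its critic optimizes. The proof never needs a numerical bound on the Bellman error of the learned critic, or on the location of the inner least-squares solution.

The limitations of the original theorem remain. It concerns the algorithm with optimization oracles rather than its deep RL implementation, and the complexity of $\Pi$ must account for every policy that the oracle can produce. We have not optimized the constants.

## Appendix A. Related Works

The estimator $\mathcal E_{\mathcal D}$ goes back to Antos et al. (2008). The coverage coefficient and the split into on-support and off-support errors are due to Xie et al. (2021). Jiang & Xie (2025) survey this line of work.

Some later analyses become shorter by changing the problem. Zhu et al. (2023) replace the squared regularizer by an importance-weighted average Bellman error, which requires a realizable class of weights. Li et al. (2026) study the actor and take the pessimism and the transferred Bellman error of the critic as an oracle assumption in their main results.

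The closest works keep the squared regularizer. Nguyen-Tang & Arora (2023) analyze finite-horizon absolute pessimism using Freedman's inequality and a decoupling argument, with approximation errors measured in the supremum norm. Ren & Xie (2026) analyze a finite-horizon extension of ATAC under density-ratio coverage, using a dedicated Bellman-error concentration lemma for finite classes.

The idea of offsetting a linear Bellman error by the squared one comes from the decoupling literature (Zhang, 2022; Nguyen-Tang & Arora, 2023). Applied directly here, it leaves a term $\beta\varepsilon_{\mathcal F,\mathcal F}$, which is too large for (4). The positive part in Lemma 5 avoids that term. It comes from the choice $g=f$, that is, from the fact $\mathcal E_{\mathcal D}\ge0$, which Cheng et al. (2022) also use.

The remaining tools are classical. The bound $e^x\le1+x+x^2$ is the usual route to Bernstein-type inequalities (e.g., Beygelzimer et al., 2011). Absorbing a variance into a quadratic term is standard for least squares (Lee et al., 1996), and it also appears in regularized adversarial imitation learning (Zhou et al., 2026). Lemma 6 is a form of the performance difference lemma (Kakade & Langford, 2002; Xie & Jiang, 2020; see also Li et al., 2026). Our contribution is to apply these tools once, to the whole payoff, in a way that recovers the full ATAC theorem.

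## Appendix B. Guarantees of the Algorithm

Divide the rewards and the functions in $\mathcal F$ by $V_{\max}$, and multiply $\beta$ by $V_{\max}$. This preserves the minimizers $f_k$ and divides both sides of each claimed bound by $V_{\max}$. We may therefore assume $V_{\max}=1$. We abbreviate $\|\cdot\|=\|\cdot\|_{2,\mu}$ and $d=d_{\mathcal F,\Pi}$.

### B.1 Concentration Analysis

The following lemma is the only probabilistic step.

**Lemma 5.** *Fix $\beta\ge0$ and $B\ge\max\{1,\beta\}$, and let $\xi=\frac1{16B}+128B\varepsilon_{\rm stat}$. Under Assumption 2, with probability at least $1-\delta$, all $f\in\mathcal F$ and $\pi\in\Pi$ satisfy*
$$\frac\beta2\big(\|f-\mathcal T^\pi f\|^2-3\varepsilon_{\mathcal F,\mathcal F}\big)_+-\xi\ \le\ (\mathcal L_{\mathcal D}+\beta\mathcal E_{\mathcal D}-\mathcal L_\mu)(f,\pi)\ \le\ \frac{3\beta}2\|f-\mathcal T^\pi f\|^2+\xi.$$

***Proof of Lemma 5.*** Let $\phi=\phi_{f,g,\pi}$ and $X=\pm\phi/(32B)$, so that $|X|\le1$ by (3). For a fixed $X$, the variable $\exp(N\,\mathbb E_{\mathcal D}X)$ has mean $(\mathbb E_\mu e^X)^N$. By Markov's inequality,
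$$\mathbb E_{\mathcal D}X\le\log\mathbb E_\mu e^X+2d/N$$
except with probability at most $e^{-2d}$. Take a union bound over both signs and all triples $(f,g,\pi)$ from the covers. The failure probability is at most $2\mathcal N_{\mathcal F}^2\mathcal N_\Pi e^{-2d}\le2\delta^2\le\delta$.

Now move an arbitrary triple to a nearest triple in the covers. Each of $f(s,\pi)-f(s,a)$, $f(s,a)-y$ and $g(s,a)-y$ stays in $[-1,1]$ and changes by at most $3/N$. Hence $\phi$ changes by at most $(3+12\beta)/N\le 15B/N$, and each of $\mathbb E_{\mathcal D}X$ and $\log\mathbb E_\mu e^X$ changes by at most $1/(2N)$. So for all triples and both signs,
$$\mathbb E_{\mathcal D}X\le\log\mathbb E_\mu e^X+\frac{2d+1}N\le\mathbb E_\mu X+\mathbb E_\mu X^2+4\varepsilon_{\rm stat},$$
where the last step uses $e^X\le1+X+X^2$ and $d\ge\log2$. By (3), $\mathbb E_\mu\phi^2\le2+8\beta^2\|f-g\|^2$. Multiplying the display by $32B$ thus gives
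$$|\mathbb E_{\mathcal D}\phi-\mathbb E_\mu\phi|\le\frac\beta4\|f-g\|^2+\xi.\tag{5}$$

Put $p=\|f-\mathcal T^\pi f\|^2$ and $q=\|g-\mathcal T^\pi f\|^2$. Since $\|f-g\|^2\le2p+2q$, Eqs. (2) and (5) yield
$$\frac\beta2(p-3q)-\xi\ \le\ \mathbb E_{\mathcal D}\phi-\mathcal L_\mu(f,\pi)\ \le\ \frac\beta2(3p-q)+\xi.$$
By (1), the quantity in the lemma is the supremum of the middle expression over $g$. The upper bound follows from $q\ge0$. The $g$ of Assumption 2 shows that the supremum is at least $\frac\beta2(p-3\varepsilon_{\mathcal F,\mathcal F})-\xi$. Taking $g=f$ in (2) and (5) shows that it is also at least $-\xi$. ∎

### B.2 Decomposition of Performance Difference

**Lemma 6.** *For any policies $\pi,\hat\pi$ and any bounded $f$, with $\Delta=f-\mathcal T^{\hat\pi}f$,*
$$(1-\gamma)(J(\pi)-J(\mu))=\mathbb E_\pi[f(s,\pi)-f(s,\hat\pi)]+\mathcal L_\mu(f,\hat\pi)+\langle\mu-d^\pi,\Delta\rangle.$$

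***Proof of Lemma 6.*** Telescoping along a trajectory of $\pi$ gives $\mathbb E_\pi[f(s,\hat\pi)-\gamma f(s',\hat\pi)]=(1-\gamma)f(s_0,\hat\pi)$. Also, $R(s,a)=f(s,a)-\gamma\mathbb E_{s'|s,a}[f(s',\hat\pi)]-\Delta(s,a)$. Hence
$$(1-\gamma)J(\pi)=(1-\gamma)f(s_0,\hat\pi)+\mathbb E_\pi[f(s,a)-f(s,\hat\pi)]-\langle d^\pi,\Delta\rangle.$$
Subtract the same identity with $\mu$ in place of $\pi$. ∎

### B.3 Performance Guarantee

***Proof of Theorem 3.*** Work on the event of Lemma 5 with $B=\max\{1,\beta\}$. Fix $k$, and define
$$\begin{aligned}
\Delta_k&=f_k-\mathcal T^{\pi_k}f_k,\qquad x=\sqrt{(\|\Delta_k\|^2-3\varepsilon_{\mathcal F,\mathcal F})_+},\\
G_k&=(1-\gamma)(J(\pi)-J(\pi_k))-\mathbb E_\pi[f_k(s,\pi)-f_k(s,\pi_k)].
\end{aligned}$$
Averaging over $k$ reduces the claim to
$$G_k+\langle d^\pi\setminus\nu,\Delta_k\rangle\le\Gamma_\beta.\tag{6}$$

Let $h$ be given by Assumption 1 for $\pi_k$. The critic loss of $f_k$ is at most that of $h$, so Lemma 5 gives
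$$\mathcal L_\mu(f_k,\pi_k)-\mathcal L_\mu(h,\pi_k)\le-\frac\beta2x^2+\frac32\beta\varepsilon_{\mathcal F}+2\xi.$$
Apply Lemma 6 to $(\pi,\pi_k,f_k)$ and to $(\pi_k,\pi_k,h)$, and subtract. Since $\mu$ and $d^{\pi_k}$ are admissible, $|\langle\mu-d^{\pi_k},h-\mathcal T^{\pi_k}h\rangle|\le2\sqrt{\varepsilon_{\mathcal F}}$. We obtain
$$G_k\le\langle\mu-d^\pi,\Delta_k\rangle-\frac\beta2x^2+\frac32\beta\varepsilon_{\mathcal F}+2\sqrt{\varepsilon_{\mathcal F}}+2\xi.\tag{7}$$

Next, $0\le d^\pi-(d^\pi\setminus\nu)\le\nu$. By Cauchy–Schwarz, coverage and $C\ge1$,
$$\langle\mu-d^\pi,\Delta_k\rangle+\langle d^\pi\setminus\nu,\Delta_k\rangle\le\langle\mu+\nu,|\Delta_k|\rangle\le2\sqrt C\,\|\Delta_k\|\le2\sqrt C\,x+4\sqrt{C\varepsilon_{\mathcal F,\mathcal F}}.$$
Suppose $\beta\ge1$, so that $2\xi=\frac1{8\beta}+256\beta\varepsilon_{\rm stat}$. Combine the last display with (7), and use
$$2\sqrt C\,x-\frac\beta2x^2\le\frac{2C}\beta,\qquad 2\sqrt{\varepsilon_{\mathcal F}}\le\frac1\beta+\beta\varepsilon_{\mathcal F}.$$
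The left side of (6) is then at most $4C/\beta+256\beta\varepsilon+4\sqrt{C\varepsilon_{\mathcal F,\mathcal F}}$.

For every $\beta$, the left side of (6) is also at most $3$, because $J$ and $f_k$ take values in $[0,1]$ and $|\Delta_k|\le1$. This proves (6) for $\beta\ge1$. It also proves (6) for $\beta<1$, where the minimum in $\Gamma_\beta$ equals $3$.

Finally, $\min\{3,4C/\beta\}\le\sqrt{12C/\beta}$. For $\beta=\Theta(\varepsilon^{-2/3})$, both $\beta^{-1/2}$ and $\beta\varepsilon$ are $\Theta(\varepsilon^{1/3})$, which gives (4). ∎

***Proof of Proposition 4.*** Take $\pi=\mu$. It suffices to show $G_k\le\mathcal O(\sqrt\varepsilon+\beta\varepsilon)$. Since $G_k\le2$, we may assume $\varepsilon\le1$. Assumption 2 always holds with $\varepsilon_{\mathcal F,\mathcal F}=1$, and the derivation of (7) is valid for any $\beta\ge0$ and $B\ge\max\{1,\beta\}$. Choose $B=\max\{\beta,\varepsilon^{-1/2}\}$. On the right side of (7), the first term vanishes, the second is nonpositive, and the rest are $\mathcal O(\sqrt\varepsilon+\beta\varepsilon)$. ∎

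## Appendix C. Comparison with the Original Analysis

### C.1 The Proof

The table shows what replaces each step of Cheng et al. (2022). A dagger marks a step whose argument they take from Xie et al. (2021).

| Original step | Here |
|---|---|
| Bernstein bound for differences of squared losses (Lemma 10) | Eq. (5) |
| Separate concentration of $\mathcal L_{\mathcal D}$ (in Lemma 13) | Included in Eq. (5) |
| Localization of the inner least-squares solution (Lemma 11)† | Not needed |
| Upper bound on $\mathcal E_{\mathcal D}$ at the realizing function (Theorem 8)† | $q\ge0$ |
| Population Bellman error from $\mathcal E_{\mathcal D}$ (Theorem 9)† | Choice of $g$ |
| Auxiliary reward and comparison with $Q^{\pi_k}$ (Lemmas 12 and 13) | Lemma 6, used twice |
| A priori bound on the Bellman error of $f_k$ (in Theorem 14)† | Completing the square |

### C.2 The Statement

**Sign of the off-support term.** The original statements display $\langle d^\pi\setminus\nu,\,f_k-\mathcal T^{\pi_k}f_k\rangle$. In the original proof, this term is the off-support part of $\mathbb E_\pi[\mathcal T^{\pi_k}f_k-f_k]$, so the intended sign is that of Theorem 3.

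The printed sign fails in the following example. Take one state, $\gamma=0$, two actions $a_0,a_1$, and $R\equiv1$. Let $\mu$ play $a_0$, let $\Pi$ contain all policies, and let $\mathcal F=\{R,f\}$ with $f(a_0)=1$ and $f(a_1)=0$. Both assumptions hold with zero error, and $\mathcal E_{\mathcal D}\equiv0$. The multiplicative-weights oracle keeps $\pi_k(a_1)>0$, so
$$\mathcal L_{\mathcal D}(f,\pi_k)=-\pi_k(a_1)<0=\mathcal L_{\mathcal D}(R,\pi_k),$$
and $f_k=f$ in every round. Let $\pi$ play $a_1$, and take $\nu=\mu$ and $C=1$. Then $J(\pi)=J(\bar\pi)$ and $\varepsilon_{\rm opt}^\pi\le0$, while the printed off-support term equals $-1$. The printed bound would give $0\le-1+o(1)$ as $N\to\infty$.

**Conventions.** Where the original statements and their proof differ in other details, we follow the proof.

1. The regret enters through its average $\varepsilon_{\rm opt}^\pi/K$. Their Theorem 5 omits the factor $1/K$, and their Theorem 14 suppresses the term as $o(1)$.
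2. We take $C\ge1$, as in their Theorem 5 and the proof of their Theorem 14.
3. We use the $\beta$ of their Theorem 14. The value in their informal Theorem 5 agrees with it in units where $V_{\max}=1$.
4. We count $\mu$ as admissible. Their Lemma 13 uses this, and it is part of the assumption of Xie et al. (2021) that they adopt. It is automatic if $\mu\in\Pi$. It also adds nothing when $\varepsilon_{\mathcal F}=0$, because $\mu$ is absolutely continuous with respect to the occupancy of the uniform policy $\pi_1\in\Pi$.
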